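# LIMIT THEOREMS FOR DENSITY-MATCHING WITH A LINEAR DRIFT: PROOFS FROM THE DIVERGENCE FORM

Claude

*Autonomous unpublished manuscript*

We give a short proof of the central limit theorem for Aït-Sahalia's (1996) estimator of the diffusion function of a stationary spot rate with linear drift. No mixing assumption is needed, and more bandwidths are admitted. Three conditions that the original leaves implicit are stated: a root-$n$ drift estimate, a bounded density or a decaying kernel, and, for one version of the estimator, little mass near zero. Examples show that none can be omitted. The same device proves root-$n$ normality of derivative prices, without a parametrix or a functional delta method. This second result is narrower than the printed one, whose estimated equation need not be parabolic. It requires trimming, a least squares drift, a constant market price of risk, thin tails, a globally smooth density, and restrictions on the payoffs, kernel, and bandwidth.

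KEYWORDS: Diffusion estimation, kernel estimation, spectral gap, Green function, interest rate derivatives.

## 1. INTRODUCTION

THE VALUE OF AN INTEREST RATE DERIVATIVE depends on the volatility of the spot rate, which cannot be observed. Aït-Sahalia (1996) (AS hereafter) estimates this volatility nonparametrically in the model

$$dr_t=\mu(r_t)\,dt+\sigma(r_t)\,dW_t,\qquad \mu(x)=\beta(\alpha-x),\tag{1.1}$$

from data sampled at a fixed interval $\Delta$. That is his stated objective, and we take the corresponding limit theorem, his Theorem 2, as the main one. His Theorem 3 asserts that prices computed from the estimate converge at rate $n^{1/2}$. We treat both and keep his numbering.

AS derives the two theorems from the functional delta method of Aït-Sahalia (1992). For prices he also builds a fundamental solution as a limit of parametrix series. Later work on kernel estimators of this type, such as Bu, Hadri, and Kristensen (2020), rests on limit theorems for mixing sequences like those of Robinson (1983). The closest later treatment of prices is Kristensen (2008), who starts from the Feynman–Kac formula and covers a wider class of estimators under different conditions.

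Our proofs start from the divergence form of the generator. With $\pi$ the stationary density and $\eta=\sigma^2\pi/2$,

$$\tfrac12\sigma^2v''+\mu v'=(\eta v')'/\pi .\tag{1.2}$$

This form yields two elementary inequalities, which reduce Theorem 2 to the martingale central limit theorem. No blocking argument, bound on joint densities, or limit theorem for kernel estimators is used. The estimated generator has the same form, so the pricing error is given by an exact identity whose remainder is a product of two small terms.

The ingredients have precedents. The one-step martingale decomposition of a kernel estimator appears in Wu and Mielniczuk (2002) and Zhao and Lin (2013); Longla, Peligrad, and Sang (2015) treat reversible chains. The variance inequality behind Theorem 1(ii) goes back to Cacoullos (1982); see Saumard (2019). The divergence form is used for low-frequency inference by Gobet, Hoffmann, and Reiß (2004), and for Feynman–Kac regularity by Ruf (2026). Pairing a residual with an adjoint solution is standard in numerical analysis (Giles and Süli (2002)). The test function in Lemma 2 comes from the $L^p$ theory of semigroups (Pazy (1983, Chapter 7)), and trimming is used in this model by Kristensen (2010).

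Section 2 records the two inequalities. Section 3 treats the diffusion function, Section 4 treats prices, and Section 5 sums up. Appendix 1 lists the assumptions, Appendix 2 gives counterexamples, and Appendix 3 contains the proofs.

## 2. DENSITY-MATCHING IN DIVERGENCE FORM

Write $r_1,\dots,r_n$ for the observations and $Ef=\int f\pi$. The letter $C$ denotes constants independent of $n$.

We use the classical fact that the diffusion is reversible (see Fukushima (2010)). Its transition operators $P_s$ form a self-adjoint contraction semigroup on $L^2(\pi)$, with Dirichlet form $\mathcal E(v)=\int\eta\,v'^2$. Put $P=P_\Delta$. The following facts are known, but we include their short proofs.

THEOREM 1: *Under Assumption 1:*

(i) $\eta(x)=\int_0^x\mu\pi$.

(ii) $\operatorname{var}(Pf)\le e^{-2\beta\Delta}\operatorname{var}(f)$ *for $f\in L^2(\pi)$. Consequently*

$$\operatorname{var}\Big(n^{-1/2}\sum_{i=1}^n f(r_i)\Big)\le C\,Ef^2.\tag{2.1}$$

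(iii) *If $f\in L^2(\pi)$ vanishes outside a compact interval $S\subset(0,\infty)$, then $E(Pf)^2\le C_S(E|f|)^2$.*

## 3. ESTIMATION OF THE DIFFUSION FUNCTION

Let $K$ be a kernel of order $q$, and put $K_h(x)=K(x/h)/h$ and $\hat\pi(x)=n^{-1}\sum_iK_h(x-r_i)$. Given drift estimates, let $\hat\mu(x)=\hat\beta(\hat\alpha-x)$. The estimator of AS is $\hat\sigma^2=2\hat\eta/\hat\pi$, with either of two numerators:

$$\hat\eta(x)=\frac1n\sum_i\hat\mu(r_i)1\{r_i\le x\}\quad\text{(empirical)},\qquad \hat\eta(x)=\int_0^x\hat\mu\hat\pi\quad\text{(smoothed)}.$$

THEOREM 2: *Let Assumptions 1–3 hold, with $nh\to\infty$ and $nh^{2q+1}\to0$. Then for every $x>0$:*

(i) $(nh)^{1/2}\{\hat\sigma^2(x)-\sigma^2(x)\}\xrightarrow{d}N\big(0,\ \{\int K^2\}\,\sigma^4(x)/\pi(x)\big)$.

(ii) *The statistic $\{\int K^2\}\hat\sigma^4(x)/\hat\pi(x)$ is consistent for this variance.*

(iii) *At finitely many distinct points the convergence is joint and the limits are independent.*

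The reason is that a normalized kernel has $L^2$ norm of order one but $L^1$ norm of order $h^{1/2}$. By Theorem 1(iii), it is almost unpredictable one period ahead. Its centered partial sums are therefore almost a martingale.

These are all the conclusions of AS's Theorem 2. His mixing condition A3 and his requirement $nh^3\to\infty$ are not needed. Assumption 3 is not in his list, but Appendix 2 shows that his statement is false if any part of it is omitted. For a nonlinear drift that is Lipschitz in state and parameter on bounded sets, the result for the empirical numerator remains true once A3 is restored. This is shown after the proof.

## 4. PRICES OF DERIVATIVE SECURITIES

### 4.1. *The Plug-In Price*

Consider a security with payoff $g$, payment rate $c$, and time to maturity $t$. As in AS's Section 4.1, the market price of risk $\lambda$ is constant. The pricing equation is

$$U_t=\tfrac12\sigma^2U_{xx}+(\mu-\lambda\sigma)U_x-xU+c,\qquad U(\cdot,0)=g.\tag{4.1}$$

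The price is its Feynman–Kac solution

$$U(r,t)=Q_tg(r)+\int_0^tQ_s[c(\cdot,t-s)](r)\,ds,\qquad Q_sf(r)=E^*_r\big[e^{-\int_0^sr_u\,du}f(r_s)\big],$$

where $E^*$ refers to the drift $\mu-\lambda\sigma$.

We use the smoothed numerator. We estimate the drift by least squares, fitting $r_{i+1}$ by $\alpha+e^{-\beta\Delta}(r_i-\alpha)$. With $\bar r$ the sample mean, the normal equations give

$$(n-1)(\hat\alpha-\bar r)=\bar r-r_n+(r_n-r_1)/(1-e^{-\hat\beta\Delta}).\tag{4.2}$$

The estimates cannot simply be substituted into (4.1) on all of $(0,\infty)$. Even in the Cox–Ingersoll–Ross (CIR) model, $\hat\sigma^2$ is negative on a half-line with probability bounded away from zero (Appendix 2).

We therefore choose a level $\tau=\tau_n\to0$, and let $J$ be the closure of the component of $\{\hat\eta>\tau\}$ that contains $r$. The estimate $\hat U$ is the semigroup solution of (4.1) on $J$, with coefficients $\hat\mu$ and $\hat\sigma$ and with $\hat U_x=0$ at both ends.

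### 4.2. *The Limiting Distribution*

THEOREM 3: *Let Assumptions 1, 2, 4, and 5 hold. Let $\lambda$ be known, or estimated as in Assumption 6. Fix $r>0$ and $t>0$. Then $\hat U(r,t)$ is well defined with probability tending to one, and*

$$n^{1/2}\{\hat U(r,t)-U(r,t)\}\xrightarrow{d}N(0,V),\qquad V=\operatorname{var}(\psi_1)+2\sum_{k\ge1}\operatorname{cov}(\psi_1,\psi_{1+k}),$$

*where $\psi_i=\psi(r_i,r_{i+1})$ for a square-integrable cadlag function $\psi$.*

*The same holds for a call $g=(Y-X)^+$ on a discount bond of later maturity whose price function $Y$ is also estimated, provided that $\min(|x-x_0|,1)\le C|Y(x)-X|$ for some $x_0>0$ and all $x>0$.*

To see why, take Laplace transforms in time. By (1.2), the transformed price $u$ of a payoff $f$ and the Green function $G$ at $r$ solve

$$b(u,v)=\int fv\pi,\qquad b(v,G)=v(r)\qquad\text{for all }v,\tag{4.3}$$

where

$$b(w,v)=\int\big\{\eta\,w'v'+\lambda(2\eta\pi)^{1/2}w'v+(z+x)\pi\,wv\big\}\,dx.$$

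The estimated objects $\hat b,\hat u,\hat G$ are obtained by replacing $(\eta,\pi)$ with $(\hat\eta1_J,\hat\pi1_J)$. Define the residual

$$R(v)=\hat b(\hat u-u,v)=\int fv\,(\hat\pi1_J-\pi)-(\hat b-b)(u,v).$$

Then, exactly,

$$\hat u(r)-u(r)=R(\hat G)=R(G)+R(\hat G-G).\tag{4.4}$$

The term $R(G)$ integrates the estimation errors against fixed functions, so it behaves like a sample mean. The last term is of second order. The rest of the proof mainly controls the two ends of $(0,\infty)$.

Theorem 3 does not have the generality claimed by AS. It excludes power-law tails and some payoffs allowed by his A7, and it bounds $h$ from below. It does not treat his second-stage drift estimator, or estimated payoffs other than bond calls. We do not claim that each of these restrictions is necessary.

## 5. CONCLUSIONS

With a linear drift, the divergence form supplies both a spectral gap and a smoothing inequality. Under Assumptions 1–3, the limit theorem for the diffusion estimator follows from them in a few lines. Under the further conditions of Theorem 3, the identity (4.4) replaces both the parametrix and the functional delta method.

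## APPENDIX 1: ASSUMPTIONS

ASSUMPTION 1: *$\alpha,\beta>0$, and $\sigma^2$ is positive with $q\ge2$ continuous derivatives on $(0,\infty)$. For $\eta(x)\propto\exp\int_1^x2\mu/\sigma^2$, the integral of $1/\eta$ diverges at both ends, and $\pi=2\eta/\sigma^2$ can be normalized to integrate to one. The process starts from $\pi$.*

ASSUMPTION 2: *$K$ is even and square-integrable, $\int K=1$, $\int u^jK=0$ for $0<j<q$, and $\int|u|^q|K|<\infty$.*

For the model (1.1), these follow from A1, A2, and A4 of AS.

ASSUMPTION 3: (i) *$(\hat\alpha,\hat\beta)-(\alpha,\beta)=O_p(n^{-1/2})$.* (ii) *Either $\pi$ or $|u|^{q+1}K(u)$ is bounded.* (iii) *If the smoothed numerator is used, $\int_0^x\pi=O(x^q)$ as $x\to0$.*

Part (i) is a premise of AS's own proof.

The remaining assumptions concern prices only. Call $f$ *tame* if $|f|\le C_\gamma\eta^{-\gamma}$ for every $\gamma>0$.

ASSUMPTION 4: *The functions $x$, $\sigma(x)$, $g(x)$, and $\sup_s|c(x,s)|$ are tame. The functions $g$ and $c$ are measurable, and cadlag in $x$.*

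ASSUMPTION 5: (i) *Extended by zero, $\pi$ has a Lipschitz derivative of order $q-1$ on $\mathbb R$. If $q>2$, then $\pi$ is monotone near $0$ and near $\infty$.* (ii) *$K$ is Lipschitz and has absolute moments of all orders.* (iii) *For some $\kappa>0$ and all large $n$,*

$$n^{\kappa}\{(nh)^{-1}+h^q\}\le\tau\le n^{-1/2-\kappa}.$$

ASSUMPTION 6: *$\hat\lambda$ minimizes, over a compact interval, the sum of squared differences between fixed targets and the estimated prices of finitely many securities that satisfy Assumption 4. The same criterion with true prices has a unique minimizer $\lambda_0$, which is interior and has positive second derivative. $U$ is evaluated at $\lambda_0$.*

For example, take the CIR model $\sigma^2(x)=\sigma_0^2x$ with $2\alpha\beta\ge3\sigma_0^2$, and cadlag payoffs of polynomial growth. Assumptions 4 and 5 hold with AS's Gaussian kernel, his bandwidth $h\propto n^{-1/3}$, and $\tau=n^{-3/5}$.

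## APPENDIX 2: WHY THE PRINTED STATEMENTS NEED AMENDMENT

Each model below satisfies Assumption 1. By Theorem 1(ii) and reversibility it is geometrically ergodic (Roberts and Rosenthal (1997)), so it also satisfies AS's mixing condition.

*Assumption 3(i).* Let $\sigma(x)=x^2$. Then $\eta\propto\exp\{\beta/x^2-2\alpha\beta/(3x^3)\}$, so $\eta(\infty)>0$ and $\pi$ has finite variance. By Theorem 1(i), its mean $m$ is less than $\alpha$. Least squares converges to $(m,\beta^*)$ for some $\beta^*>0$. Hence $\hat\eta(x)$ converges to $\int_0^x\beta^*(m-y)\pi(y)\,dy$, which is not the function $\eta$. The estimator is inconsistent.

*Assumption 3(ii).* Let $\pi$ be $e^{-x}/2$ plus smooth bumps of mass $2^{-j-1}$ at $j=1,2,\dots$. Let $\alpha$ be its mean, and define $\sigma$ through Theorem 1(i). Add smooth symmetric spikes to the Gaussian kernel and renormalize. The $j$th spike has height $4^j$ and covers $(1/2-y)/h$ for $y$ in the $j$th bump, with $h$ the bandwidth at $n=4^j$.

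If the bumps and spikes are narrow enough, Assumption 2 holds with $q=2$. By (2.1), with probability tending to one, some observation among the first $4^j$ lies in the $j$th bump. Then $\hat\pi(1/2)\ge1/(Ch)$, so $\hat\sigma^2(1/2)\to0$ in probability along this subsequence.

*Assumption 3(iii).* Let $\sigma^2(x)=2\alpha\beta x$, so that $\pi$ is exponential, and let $K$ be Gaussian. The lower boundary term in (A.1) below has exact order $h$. The normalized bias has order $(nh^3)^{1/2}$, which diverges under AS's bandwidth condition.

*Trimming.* In the CIR model with a Gaussian kernel and $\hat\alpha,\hat\beta>0$,

$$\hat\eta(\infty)<\int_{\mathbb R}\hat\mu\hat\pi=\hat\beta(\hat\alpha-\bar r).$$

The observations $r_1$ and $r_n$ are asymptotically independent. By (4.2), $n(\hat\alpha-\bar r)$ therefore has a nondegenerate limit law with mean zero. So $\hat\sigma^2(x)<0$ for all large $x$, with probability bounded away from zero.

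## APPENDIX 3: PROOFS

Besides textbook analysis, we use three probabilistic results. Theorem 2 needs only the first.

(M) If a martingale difference array is bounded by constants tending to zero, and its row sums of squares tend to $s^2$ in probability, then its row sums tend in law to $N(0,s^2)$ (McLeish (1974)).

(S) For stationary ergodic square-integrable martingale differences $d_i$, $n^{-1/2}\sum_{i\le n} d_i$ tends in law to $N(0,Ed_1^2)$ (Billingsley (1961)).

(B) For a stationary Markov chain with the contraction property of Theorem 1(ii), and bounded $f$,

$$\Pr\Big(\Big|n^{-1}\sum_i f(r_i)-Ef\Big|>a\Big)\le2\exp\Big\{-\frac{na^2}{C(Ef^2+a\sup|f|)}\Big\}$$

(Jiang, Sun, and Fan (2018, Theorem 1.1)).

PROOF OF THEOREM 1: (i) We have $\eta'=\mu\pi$, so $\eta(0+)$ exists. It is zero because $\int_01/\eta$ diverges.

(ii) Since $\eta\ge0$, part (i) shows that the mean $m$ of $\pi$ is at most $\alpha$. By Cauchy–Schwarz and Fubini,

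$$\operatorname{var}(v)\le\iint_{x<y}(y-x)\Big(\int_x^yv'^2\Big)\pi(x)\pi(y)\,dx\,dy=\int v'(w)^2\int_0^w(m-x)\pi(x)\,dx\,dw\le\frac{\mathcal E(v)}{\beta}.$$

The spectral theorem gives the contraction. Summing covariances gives (2.1).

(iii) The spectral theorem also gives $\mathcal E(Pv)\le Ev^2/\Delta$. Since $\eta$ and $\pi$ are bounded below on $S$, it follows that $\sup_S|Pv|\le C(Ev^2)^{1/2}$. Taking $v=Pf$ yields $Ev^2=E(f\,Pv)\le C\,E|f|\,(Ev^2)^{1/2}$. *Q.E.D.*

PROOF OF THEOREM 2: *The denominator.* Fix distinct points $x_j$, weights $a_j$, and a compact interval $S\subset(0,\infty)$ with the $x_j$ in its interior.

Observations outside $S$ contribute $O_p(h^q)$ to $\hat\pi(x_j)$. Indeed, by Assumption 3(ii), either each such term $K_h(x_j-r_i)$ is $O(h^q)$, or the mean absolute contribution is at most $\sup\pi\int_{|u|>1/(Ch)}|K|=O(h^q)$. By Taylor's formula, the remaining part has mean $\pi(x_j)+O(h^q)$.

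Put $f_n=h^{1/2}1_S\sum_ja_jK_h(x_j-\cdot)$. We claim that

$$n^{-1/2}\sum_i\{f_n(r_i)-Ef_n\}\xrightarrow{d}N(0,s^2),\qquad s^2=\Big\{\int K^2\Big\}\sum_ja_j^2\pi(x_j).$$

By (2.1), replacing $K$ with $K_0$ changes the left side by at most $C\|K-K_0\|_2$ in $L^2$, uniformly in $n$. So we may take $K$ bounded with compact support. Then

$$|f_n|\le Ch^{-1/2},\qquad Ef_n^2\to s^2,\qquad E(Pf_n)^2\le C(E|f_n|)^2=O(h),$$

the last by Theorem 1(iii). Write

$$f_n(r_i)-Ef_n=d_i+\{Pf_n(r_{i-1})-Ef_n\},\qquad d_i=f_n(r_i)-Pf_n(r_{i-1}).$$

By (2.1), the terms in braces contribute $O_p(h^{1/2})$.

The martingale differences $n^{-1/2}d_i$ are bounded by $C(nh)^{-1/2}$. By (2.1) again, $n^{-1}\sum f_n(r_i)^2$ has variance at most $CEf_n^4/n=O(1/(nh))$, so it tends to $s^2$ in probability. So does $n^{-1}\sum d_i^2$, because $E(Pf_n)^2\to0$. Now (M) proves the claim. The variables $(nh)^{1/2}(\hat\pi-\pi)(x_j)$ thus have independent normal limits with variances $\pi(x_j)\int K^2$.

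*The numerator.* Replacing $\hat\mu$ by $\mu$ costs $O_p(n^{-1/2})$. Either numerator is then the average of a uniformly bounded function, so by (2.1) it lies within $O_p(n^{-1/2})$ of its mean. For the empirical numerator that mean is $\eta(x)$.

For the smoothed numerator, let $F(x)=\int_{-\infty}^x\pi$ and $F_1(x)=\int_{-\infty}^xF$, so that $\eta=\mu F+\beta F_1$. The mean is

$$\big[\mu\,(K_h*F)+\beta\,(K_h*F_1)\big]_0^x.\tag{A.1}$$

The upper term is $\eta(x)+O(h^q)$, since $F$ and $F_1$ are $C^q$ near $x$ and grow at most linearly. The lower term is $O(h^q)$, since $F(y)+F_1(y)\le C|y|^q$ by Assumption 3(iii).

Thus $(nh)^{1/2}(\hat\eta-\eta)(x)\to0$ in probability. All three conclusions follow from Slutsky's lemma and

$$\hat\sigma^2-\sigma^2=\{2(\hat\eta-\eta)-\sigma^2(\hat\pi-\pi)\}/\hat\pi.\qquad\textit{Q.E.D.}$$

*Nonlinear drifts.* For the empirical numerator, only (2.1) needs a substitute. AS's A3 makes the mixing coefficients summable. This gives (2.1) with $\sup f^2$ in place of $Ef^2$, which suffices for the numerator.

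It also gives $\int_0^\infty\operatorname{cov}(1_S,P_s1_S)\,ds<\infty$. By the spectral theorem, $\operatorname{cov}(1_S,v)^2\le C\mathcal E(v)$, and hence $\sup_S|v-Ev|^2\le C\mathcal E(v)$. For $f$ vanishing off $S$, take $v=\int_0^TP_sf\,ds$, which satisfies $\mathcal E(v)\le\operatorname{cov}(f,v)$. Then $\operatorname{cov}(f,v)\le C(E|f|)^2$. Since $\operatorname{cov}(f,P_sf)$ is nonnegative and decreasing in $s$, we obtain $\sum_{k\ge1}\operatorname{cov}(f,P^kf)\le C(E|f|)^2$. This covers each use of (2.1) for the denominator.

### Two Lemmas for Theorem 3

From here on, the assumptions of Theorem 3 are in force. They imply $\tau\ge1/n$, $h\ge n^{-1/2}$, and $\kappa\le1/4$. Put

$$\varepsilon=\kappa/10,\qquad L=n^{\varepsilon},\qquad I=\{\eta\ge2\tau\},\qquad \rho^2=\min(1,\tau/\eta).$$

The function $\eta$ increases up to $\alpha$ and then decreases. It vanishes at infinity because $x$ is tame, so $\pi$ has mean $\alpha$. Near both ends $(1+x)\pi\le C|\eta'|$. Hence

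$$\int_{\eta\le a}(1+x)\eta^{-\gamma}\pi\le C_\gamma a^{1-\gamma}\qquad(a>0,\ 0\le\gamma<1).\tag{A.2}$$

In particular, tame functions have moments of all orders.

Call an estimator *asymptotically linear* if its error is $n^{-1}\sum\psi(r_i,r_{i+1})+o_p(n^{-1/2})$, with $\psi$ centered, cadlag, and square-integrable. Such an estimator has the limit law stated in Theorem 3. To see this, follow Gordin and Lifšic (1978): put $k(x)=E[\psi_1\mid r_1=x]$ and $\xi=\sum_{j\ge0}P^jk$, and apply (S) to $\psi_i+\xi(r_{i+1})-\xi(r_i)$. Theorem 1(ii) makes the series for $\xi$ and $V$ converge.

Since $E\sigma^2<\infty$, the process $e^{\beta s}(r_s-\alpha)$ is a martingale. The regression is therefore correctly specified, and $(\hat\alpha,\hat\beta)$ is asymptotically linear with polynomial $\psi$.

Let $\chi_x=1_{(-\infty,x]}$ if $x\le\alpha$, and $\chi_x=-1_{(x,\infty)}$ if $x>\alpha$. Then $\eta(x)=\int\chi_x\mu\pi$. Let $T_x=\{y>0:\chi_x(y)\neq0\}$, and note that $\eta\le\eta(x)$ on $T_x$.

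LEMMA 1: *Uniformly in $x>0$,*

$$\hat\eta(x)-\eta(x)=\int\chi_x(\hat\mu\hat\pi-\mu\pi)+o_p(\tau).\tag{A.3}$$

*With probability tending to one,*

$$|\hat\pi/\pi-1|+|\hat\eta/\eta-1|\le\rho/4\quad\text{on }\{\eta\ge\tau/2\},\tag{A.4}$$

*and consequently $I\subset J\subset\{\eta\ge\tau/2\}$.*

PROOF: On the whole real line,

$$|K_h*\pi-\pi|\le Ch^q,\qquad |K_h|*\pi\le C(\pi+h^q).\tag{A.5}$$

The first bound is Taylor's formula. The second follows from

$$\pi(x+hs)\le C(\pi(x)+h^q)(1+|s|)^q.$$

For $q=2$, this holds because $\pi(x+hs)+\pi(x-hs)\le2\pi(x)+Ch^2s^2$. For $q>2$, it is trivial for $x$ in a compact subset of $(0,\infty)$. For other $x$, monotonicity gives $\pi(x+hs)\le\pi(x)$ for all $s\in[0,1]$ or for all $s\in[-1,0]$. The Taylor polynomial in $s$ then has coefficients $O(\pi(x)+h^q)$, as required.

Since $K$ and $\pi$ have all moments, $\int_{|y|>L}|y|^k(|K_h|*\pi+\pi)$ decays faster than any power of $n$, for every $k$. We may therefore restrict integrals to $[-L,L]$, here and in Step 4 below.

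Let $\delta^2=n^{-\kappa/2}\tau$, so that $L^2\delta=o(\tau^{1/2})$. The function $K_h(x-\cdot)$ is bounded by $C/h$, and its second moment is at most $C(\pi(x)+\delta^2)/h$. By (B), a deviation of $\delta\pi(x)^{1/2}+\delta^2$ has probability at most $2\exp(-n^{\kappa/2}/C)$. Take a union bound over a grid of mesh $n^{-2}$, and note that $\hat\pi-K_h*\pi$ has Lipschitz constant $O(n)$. With probability tending to one,

$$|\hat\pi-\pi|\le C(\delta\pi^{1/2}+\delta^2)\quad\text{on }[-L,L].\tag{A.6}$$

On $\{\eta\ge\tau/2\}$, tameness gives $x\le L$ and $\sigma\le L$ for large $n$, so $\pi\ge\eta/L^2$. Thus $\hat\pi/\pi-1=o_p(\rho)$ uniformly there.

The remainder in (A.3) equals

$$1\{x>\alpha\}\,\hat\beta(\hat\alpha-\bar r)-\int_{-\infty}^0\hat\mu\hat\pi.$$

By (4.2) and (A.6), this is $O_p(n^{-1}+L^2\delta^2)=o_p(\tau)$. By (A.6), Cauchy–Schwarz, and (A.2), the integral in (A.3) is uniformly $O_p(L^2\delta\eta^{1/2}+L^2\delta^2+n^{-1/2}\eta)$. Hence $\hat\eta/\eta-1=o_p(\rho)$ uniformly on $\{\eta\ge\tau/2\}$. *Q.E.D.*

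Now put

$$e(v)=\eta|v'|^2+(|z|+x)\pi|v|^2,\qquad\|v\|^2=\int e(v).$$

Let $\mathcal V$ be the space of locally absolutely continuous complex functions with finite norm. For $|z|\ge1$,

$$|v(r)|^2\le C|z|^{-1/2}\|v\|^2,\qquad|v(x)|\le C\|v\|/\eta(x).\tag{A.7}$$

The first bound comes from integrating $(|v|^2)'$ near $r$. The second then follows from $|v(x)-v(r)|^2\le\|v\|^2|x-r|/\min(\eta(x),\eta(r))$ and the tameness of $x$.

We let $\lambda$ range over a fixed complex disc. We let $z$ range over

$$Z=\{|z|\ge z_0,\ \operatorname{Re}z\ge-\varepsilon|\operatorname{Im}z|/8\},$$

with $z_0$ large. Constants are uniform in $z$, in $\lambda$, and in payoffs $f$ with a common tame bound.

LEMMA 2: *The equations (4.3) have unique solutions in $\mathcal V$, analytic in $(z,\lambda)$. If $w=zu$ or $w=|z|^{1/2}G$, then:*

(a) $|w|\le C(|z|/\eta)^{\varepsilon}$;

(b) $\int\min(1,a/\eta)\,e(w)\le C|z|^{1+2\varepsilon}a^{1-2\varepsilon}$ *for all $a>0$;*

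(c) *$u'$ is continuous and $|u'|\le C(|z|/\eta)^{\varepsilon}$.*

*On the event (A.4), existence, analyticity, and (a) also hold for $\hat u$ and $\hat G$ on $J$.*

PROOF: Let $p=2/\varepsilon$. For any $w\in\mathcal V$, let $\omega=1$ or $\omega=\min(|w|,N)^{p-2}$. The number $w'(\bar w\omega)'$ has real part at least $|w'|^2\omega$, and its imaginary part is at most $p|w'|^2\omega$ in modulus. Also $\operatorname{Re}z+|\operatorname{Im}z|/(2p)\ge|z|/C$ on $Z$.

When $\lambda=0$, bounding $\operatorname{Re}b+|\operatorname{Im}b|/(2p)$ from below therefore gives, for some $c_0>0$,

$$\min\{|b(w,\bar w\omega)|,\ |b(\bar w\omega,w)|\}\ge c_0\int e(w)\,\omega.\tag{A.8}$$

The term containing $\lambda$ is at most $C|z|^{-1/2}\int e(w)\omega$, so (A.8) holds for all $\lambda$ in the disc once $z_0$ is large. With $\omega=1$, the Lax–Milgram lemma gives existence and uniqueness. Analyticity follows because $b$ is affine in $(z,\lambda)$.

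(a) For $w=zu$, the left side of (A.8) is at most $|z|\int|f||w|\omega\pi$. Splitting according to whether $|f|\le c_0|w|/2$ bounds this by

$$\tfrac12c_0\int e(w)\omega+C|z|\,E|f|^p.$$

For $w=|z|^{1/2}G$, (A.8) with $\omega=1$ and (A.7) give $|w(r)|\le C$. The left side of (A.8) is then at most $C|z|^{1/2}$.

In both cases $\|w\|^2\le C|z|$, and letting $N\to\infty$ gives $\||w|^{p/2}\|^2\le C|z|$. Applying (A.7) to $|w|^{p/2}$ proves (a). The argument so far applies unchanged to $\hat b$ on $J$, whose coefficients are within constant factors of those of $b$.

(b) Suppose $\eta(x)<\eta(r)$. Test the equation for $w$ against $(\bar w-\bar w(x))1_{T_x}$, which vanishes at $r$. After absorbing the $\lambda$ term by Cauchy–Schwarz, we get

$$\int_{T_x}e(w)\le C\int_{T_x}(|z|+y)\{|w|^2+|w(x)|^2+|f|^2\}\pi\,dy\le C|z|^{1+2\varepsilon}\eta(x)^{1-2\varepsilon},$$

by (a) and (A.2). Together with $\|w\|^2\le C|z|$, this shows that

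$$\int_{\eta\le a}e(w)\le C|z|^{1+2\varepsilon}a^{1-2\varepsilon}\quad\text{for every }a>0.$$

Replace $a$ by $a/s$ and integrate over $0<s<1$.

(c) Testing against piecewise linear approximations of $\chi_x$ gives

$$\eta(x)u'(x)=\int\chi_x\{(z+y)u+\lambda\sigma u'-f\}\pi\,dy.$$

The right side is continuous in $x$, including at $\alpha$ because $b(u,1)=Ef$. The terms in $u$ and $f$ are at most $C|z|^{\varepsilon}\eta(x)^{1-\varepsilon}$, by (a) and (A.2). The middle term is at most $C\{\int_{T_x}\pi\int_{T_x}e(u)\}^{1/2}$, which obeys the same bound by (b). *Q.E.D.*

PROOF OF THEOREM 3: Work on the event (A.4). There $J$ is compact and the estimated equation is uniformly parabolic. Extend $\hat u$ and $\hat G$ as constants beyond the ends of $J$.

*Step 1: Laplace inversion.* Let $\mathcal I_s\phi$ be the inverse Laplace integral of $\phi(z)$ at time $s$, taken upward along $\partial Z$. For a quantity $\phi(z,f)$, put

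$$\langle\phi\rangle=\mathcal I_t\phi(\cdot,g)+\int_0^t\mathcal I_s\phi(\cdot,c(\cdot,t-s))\,ds.$$

If $|\phi|\le|z|^{-1/4}$, then $|\mathcal I_s\phi|\le Cs^{-3/4}$ for $s\le t$, and so $|\langle\phi\rangle|\le C$.

The semigroup of a closed sectorial form is $\mathcal I_s$ applied to its resolvent (Kato (1966, Chapters VI and IX)). Thus $\hat U(r,t)=\langle\hat u(r)\rangle$.

We check that likewise $U(r,t)=\langle u(r)\rangle$ for real $\lambda$. Compactly supported functions are dense in $\mathcal V$. To approximate a given function, truncate its values and multiply by cutoffs that are piecewise linear in $\int dx/\eta$. By Assumption 1, these cutoffs can be chosen with $\mathcal E\to0$. By (A.8), $u$ is therefore the limit of the solutions on $[1/N,N]$ with zero boundary values.

Take $z>z_0$ real and $f$ continuous with compact support. Itô's formula identifies those solutions as expected discounted integrals of $f$ up to the exit time. The risk-neutral process does not explode, by Girsanov's theorem, so

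$$u(r)=\int_0^\infty e^{-zs}Q_sf(r)\,ds.$$

By Cauchy's formula, $\mathcal I_su(r)$ has the same Laplace transform. Both functions are continuous in $s$, so they agree. Since $u(r)=b(u,G)=\int fG\pi$, the measure $Q_s(r,dx)$ has density $\Gamma_s\pi$, where $\Gamma_s=\mathcal I_sG\in L^2(\pi)$. The formula therefore extends to all tame $f$.

*Step 2: The remainder in (4.4).* Put $M=|z|^{1+2\varepsilon}\tau^{1-2\varepsilon}$. Lemma 2(b) gives $\int\rho^2e(w)\le CM$. In the same way, (A.2) gives $|z|\int\rho^2|f|^2\pi\le CM$.

Off $I$ we have $\rho^2\ge1/2$. By (A.4), each coefficient of $\hat b$ therefore has relative error at most $C\rho$ on all of $(0,\infty)$. Cauchy–Schwarz gives

$$|zR(v)|+|z|^{1/2}|(\hat b-b)(v,G)|\le CM^{1/2}\|v\|.\tag{A.9}$$

Let $d=\hat w-w$, for either choice of $w$ in Lemma 2. Recall that $\hat b(\hat u-u,v)=R(v)$, and note that $\hat b(v,\hat G-G)=-(\hat b-b)(v,G)$. Then (A.8) for $\hat b$, together with (A.9), gives $\int_Je(d)\le CM^{1/2}\|d\|$.

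Off $J$, $\hat w$ is locally constant and at most $C(|z|/\tau)^{\varepsilon}$ in modulus. So $\int_{J^c}e(d)\le CM$, by (A.2) and Lemma 2(b). It follows that

$$\|\hat w-w\|^2\le CM.\tag{A.10}$$

Combining (A.9) and (A.10),

$$|R(\hat G-G)|\le CM|z|^{-3/2}\le C|z|^{-1/4}\tau^{1-2\varepsilon}.$$

*Step 3: The leading term.* On $I$,

$$(2\hat\eta\hat\pi)^{1/2}-\sigma\pi=\tfrac12\sigma(\hat\pi-\pi)+(\hat\eta-\eta)/\sigma+O(\rho^2\sigma\pi).$$

The last term, and the part of $R(G)$ coming from outside $I$, each contribute $O(M|z|^{-3/2})$ by Cauchy–Schwarz. What remains of $R(G)$ is $\int_I\{A_z(\hat\pi-\pi)+B_z(\hat\eta-\eta)\}$, where

$$A_z=\{f-(z+x)u-\tfrac12\lambda\sigma u'\}G,\qquad B_z=-(G'+\lambda G/\sigma)u'.$$

Lemma 2(a) and (c) give $|A_z|\le C|z|^{-1/4}\eta^{-3\varepsilon}$. Since $\eta|B_z|\le C\{e(u)e(G)\}^{1/2}$, Lemma 2(b) gives $\int_{\eta\ge a}|B_z|\le C|z|^{-1/4}a^{-2\varepsilon}$.

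Put $A=\langle A_z\rangle$ and $B=\langle B_z\rangle$. These functions do not depend on the data or on $n$, and $A$ is cadlag by dominated convergence. We have shown that

$$\hat U-U=\int_I\{A(\hat\pi-\pi)+B(\hat\eta-\eta)\}+O(\tau^{1-2\varepsilon}),\tag{A.11}$$

with $|A|\le C\eta^{-3\varepsilon}$ and $\int_{\eta\ge a}|B|\le Ca^{-2\varepsilon}$. The remainder is $o(n^{-1/2})$.

*Step 4: Reduction to a sample mean.* Let $H(y)=\int_y^\alpha B$ and $H_n(y)=\int_y^\alpha B1_I$. By (A.3) and Fubini,

$$\hat U-U=\int(A1_I+\mu H_n)(\hat\pi-\pi)+\int(\hat\mu-\mu)H_n\hat\pi+o_p(n^{-1/2}).$$

Let $\phi_n$ be any of $A1_I$, $H_n$, $yH_n$, and let $\phi$ be the corresponding function $A$, $H$, $yH$. Then $\phi_n=\phi$ on $I$. Setting $\eta=0$ for $y\le0$, we also have

$$|\phi_n(y)|\le C(1+|y|)\max(\eta(y),\tau)^{-3\varepsilon}.$$

The integral $\int\phi_n\hat\pi$ is the sample mean of $K_h*\phi_n$. By (A.5), its expectation differs from $\int\phi_n\pi$ by $O(L^2\tau^{-3\varepsilon}h^q)=o(n^{-1/2})$.

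Next, $K_h*\phi_n\to\phi$ at every continuity point of $\phi$, because $K$ has all moments. By Hölder's inequality and (A.5),

$$E|K_h*\phi_n|^4\le C\int|\phi_n|^4\,(|K_h|*\pi)\le CE|\phi_n|^4+CL^5\tau^{-12\varepsilon}h^q+o(1)=O(1).$$

Hence $K_h*\phi_n\to\phi$ in $L^2(\pi)$. By (2.1),

$$\int\phi_n(\hat\pi-\pi)=n^{-1}\sum_i\{\phi(r_i)-E\phi\}+o_p(n^{-1/2}).$$

With $\Phi=A+\mu H$, we conclude that

$$\hat U-U=\frac1n\sum_i\{\Phi(r_i)-E\Phi\}+\int(\hat\mu-\mu)H\pi+o_p(n^{-1/2}).$$

The two coefficients of $\hat\mu$ are asymptotically linear, so $\hat U$ is too. This proves the theorem for known $\lambda$ and known payoffs.

*Step 5: Estimated $\lambda$.* By (A.10) and (A.7), $\hat U-U\to0$ uniformly on a complex disc whose interior contains the parameter interval. By analyticity, all $\lambda$-derivatives converge uniformly on that interval.

Applying Cauchy's formula to (A.11) gives an expansion of the same form, with the same bounds, for $\partial_\lambda\hat U-\partial_\lambda U$. By Step 4, $\partial_\lambda\hat U$ is asymptotically linear.

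The derivative of the sample criterion at $\lambda_0$ is a polynomial in asymptotically linear statistics. It is therefore asymptotically linear, with limit zero. By Assumption 6, $\hat\lambda$ is consistent, and the mean value theorem applied to the first-order condition makes it asymptotically linear. Finally,

$$\hat U_{\hat\lambda}=\hat U_{\lambda_0}+(\hat\lambda-\lambda_0)\{\partial_\lambda U+o_p(1)\}.$$

*Step 6: Bond calls.* Let $D=\hat Y-Y$ and $\hat g=(\hat Y-X)^+$. Estimating the payoff adds $\int_J(\hat g-g)\hat\Gamma_t\hat\pi$ to the price, where $\hat\Gamma_t=\mathcal I_t\hat G$.

Use the norm with $|z|=1$. By (A.10) and Step 5, $\|D\|$ and $\|\hat\Gamma_t-\Gamma_t\|$ are $O_p(\tau^{1/2-\varepsilon})$. Replacing $\hat\Gamma_t$ by $\Gamma_t$ therefore costs $o_p(n^{-1/2})$. The function $\Gamma_t$ is tame, because Lemma 2(a) holds for every small $\varepsilon$ and, by Step 1, $\Gamma_t$ does not depend on $\varepsilon$.

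Now

$$|\hat g-g-1\{Y>X\}D|\le|D|\,1\{|Y-X|\le|D|\}.$$

Near $x_0$, the right side is at most $C\|D\|$ and vanishes outside a set of length $C\|D\|$. Elsewhere it is at most $CD^2$. Its contribution is thus $O_p(\tau^{-\varepsilon}\|D\|^2)=o_p(n^{-1/2})$.

There remains $\int_JkD\hat\pi$, where $k=\Gamma_t1\{Y>X\}$ is tame. Redefine $G$ and $\hat G$ by

$$b(v,G)=\int kv\pi,\qquad\hat b(v,\hat G)=\int_Jkv\hat\pi.$$

The proofs of Lemma 2(a), Lemma 2(b), and (A.10) for $zu$ apply to $zG$, since (A.8) covers both arguments of $b$. The identity (4.4) becomes $\int_Jk(\hat u-u)\hat\pi=R(\hat G)$. Steps 2–5, applied to the bond, then show that $\int_JkD\hat\pi$ is asymptotically linear. *Q.E.D.*
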